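# Convergence of Equi-normalization by Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden neurons of a ReLU network can be rescaled without affecting its output. Stock, Graham, Gribonval and Jégou proved that their Equi-normalization algorithm converges to the unique rescaling of least $\ell_p$ norm, for every $p>0$, provided each hidden neuron has a nonzero incoming and a nonzero outgoing weight. We give a short proof under the same assumption. On a logarithmic scale, updating a layer leaves an error no larger than the mean of the errors in the two adjacent layers. One pass through the network is therefore a contraction, and the whole theorem follows from Banach's fixed point theorem. The proof uses no derivatives, no convexity of the objective and no compactness. It also shows that, for a chain of $q$ weight matrices, the worst-case rate per pass is exactly $\cos^2(\pi/q)$.

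## 1 Introduction

Many different weights describe the same ReLU network. Multiplying the weights that enter a hidden neuron by $t>0$, and dividing those that leave it by $t$, preserves the function but changes the weight decay penalty and the gradients (Neyshabur et al., 2015). Equi-normalization, or ENorm (Stock et al., 2019), chooses among these rescalings by balancing one layer at a time. The main theorem of that paper says that the procedure converges, that its limit has the least possible $\ell_p$ norm, and that this limit is unique.

The proofs we know study the objective function. They show that its sublevel sets are compact and that it is strictly convex in logarithmic variables. They then need a convergence argument for block coordinate descent.

Here we compare two runs of the algorithm instead. Let $g_k$ be the largest absolute log-ratio between their coefficients in layer $k$. Updating layer $\ell$ in both runs gives
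$$
g_\ell^{\rm new}\le \tfrac12\,(g_{\ell-1}+g_{\ell+1}).
$$
The input layer is never rescaled, so $g_0=0$, and a pass from input to output shrinks the largest gap by a fixed factor. All runs therefore share one limit. This limit is the minimizer, because every starting point descends to it.

The argument is specific to feedforward networks. Like the original theorem, it concerns the balancing of fixed weights, with no training steps in between.

Our contributions are the following.

- We prove the full theorem of Stock et al. (2019), including the range $0<p<1$, using only Banach's fixed point theorem. The one assumption is theirs: every hidden neuron has a nonzero weight on each side.
- Under that assumption, we show that the worst-case rate for a chain of $q$ matrices is $\cos^2(\pi/q)$ per pass, whatever the weights, the widths and $p$.

Section 2 discusses earlier work. Section 3 describes the algorithm and states the results, and Section 4 treats some variants. The convergence proof is in Appendix A.1, and the rate is derived in Appendix A.2.

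## 2 Related work

We review other analyses of balancing, then the sources of our tools.

**Balancing networks.** Stock et al. (2019) invoke a theorem of Tseng (2001) on block coordinate descent. They bound the sublevel sets by induction on the layers, and they obtain uniqueness by composing a strictly convex function with an injective linear map. Saul (2023) gives a different, parallel iteration that handles mixed norms. Baldi et al. (2024) and Alexos et al. (2025) balance neurons in any order and relate the process to a strictly convex problem. The most recent treatment we know is that of Leroy et al. (2026), for $p=2$ on directed acyclic graphs with prescribed imbalances. Their convergence result (Proposition 2) rests on strict convexity, proved through the rank of a Hessian (Lemma 2), and on coercivity, proved by estimates along paths (Lemma 3). For a continuous-time rule on recurrent networks, C. H. Stock et al. (2021) use strong convexity and approximate the dynamics near equilibrium by a heat equation.

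**Balancing matrices.** If the input and output neurons are merged into one vertex, ENorm becomes the iteration of Osborne (1960) with that vertex never updated. Cai et al. (2025) bound the running time of the cyclic Osborne iteration on general balanceable matrices by tracking the decrease of its convex potential.

**Contraction methods.** Franklin and Lorenz (1989) analyze Sinkhorn's algorithm on positive matrices as a contraction for Hilbert's projective metric. Closest to our method, Chizat et al. (2018) prove linear convergence of a scaling algorithm for unbalanced transport in the metric of Thompson (1963). We borrow that metric, together with the principle that monotone homogeneous maps are Lipschitz for it. Our induction along a pass is the classical one for Gauss–Seidel iterations (Sassenfeld, 1951). The number $\cos^2(\pi/q)$ is the classical Gauss–Seidel rate for the Laplacian on a path (see Young, 1954).

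**Positioning.** These tools are standard. What we add, and have not seen elsewhere, is the observation that ENorm obeys the averaging inequality above at all points, with constants that do not involve the weights. This one inequality replaces the coercivity estimate, the strict convexity argument and the coordinate descent theorem. Even the existence of a minimizer needs no separate proof.

## 3 Equi-normalization

The setting and the algorithm in this section are those of Stock et al. (2019).

### 3.1 Notation and definitions

Fix $p>0$, a depth $q\ge2$, and weight matrices $W_k\in\mathbf R^{n_{k-1}\times n_k}$ for $1\le k\le q$. Layers $1,\dots,q-1$ are hidden and contain $n$ neurons in total. We write $W[i,:]$ for a row and $W[:,j]$ for a column. Products, quotients and logarithms of vectors are taken entrywise. For a vector or a matrix, $\|\cdot\|_p^p$ is the sum of the $p$-th powers of the absolute values of the entries.

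**Definition 1.** *Rescaling coefficients* are tuples $\delta=(d_1,\dots,d_{q-1})\in(0,\infty)^n$ with $d_k\in(0,\infty)^{n_k}$. We always take $d_0$ and $d_q$ to be vectors of ones, and we put $D_k=\operatorname{Diag}(d_k)$. The *rescaled weights* are $D_{k-1}^{-1}W_kD_k$, for $1\le k\le q$. Weights of this form are called *rescaling equivalent* to the given ones.

**Definition 2.** The network is *connected* if $W_\ell[:,i]\ne0$ and $W_{\ell+1}[i,:]\ne0$ for every neuron $i$ of every hidden layer $\ell$.

Following nonzero weights from layer to layer shows that this holds exactly when every hidden neuron is joined by directed paths of nonzero weights to an input and to an output.

### 3.2 Objective function

The quantity to minimize is the $p$-th power of the global $\ell_p$ norm of the rescaled weights:
$$
\varphi(\delta)=\sum_{k=1}^q\big\|D_{k-1}^{-1}W_kD_k\big\|_p^p
=\sum_{k=1}^q\sum_{i,j}\left|\frac{d_k[j]}{d_{k-1}[i]}\,W_k[i,j]\right|^p .
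$$

### 3.3 Coordinate descent: the ENorm updates

Assume that the network is connected. The *update* $U_\ell$ minimizes $\varphi$ over $d_\ell$ while keeping the other layers fixed. To compute it, set
$$
L_i=\big\|W_\ell[:,i]/d_{\ell-1}\big\|_p>0,\qquad
R_i=\big\|W_{\ell+1}[i,:]\,d_{\ell+1}\big\|_p>0 .
$$
As a function of $d_\ell$, the objective is a constant plus
$$
\sum_i\Big[\big(L_i\,d_\ell[i]\big)^p+\big(R_i/d_\ell[i]\big)^p\Big].
$$
The two terms in each bracket have a fixed product, so their sum is least exactly when they are equal. Thus $U_\ell$ performs
$$
d_\ell[i]\longleftarrow\sqrt{R_i/L_i}\qquad(1\le i\le n_\ell),\tag{1}
$$
and
$$
\varphi(U_\ell\delta)<\varphi(\delta)\quad\text{unless}\quad U_\ell\delta=\delta.\tag{2}
$$

ENorm starts from some $\delta^{(0)}$, by default the vector of ones, and sets
$$
\delta^{(r+1)}=U_\ell\,\delta^{(r)},\qquad \ell=1+\big(r\bmod(q-1)\big).
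$$
One pass, or *cycle*, is the map $T=U_{q-1}\circ\dots\circ U_1$.

### 3.4 Convergence

The following is Theorem 1 of Stock et al. (2019). Our proof, in Appendix A.1, uses (1), (2) and the continuity of $\varphi$.

**Theorem 1.** *Let $p>0$ and let the network be connected. There is a point $\delta^*\in(0,\infty)^n$ with the following properties.*

1. **Convergence.** *For every starting point $\delta^{(0)}\in(0,\infty)^n$, the ENorm iterates $\delta^{(r)}$ tend to $\delta^*$. The rescaled weights converge as well.*
2. **Minimality.** *The limiting weights have the least global $\ell_p$ norm among all rescaling equivalent weights.*
3. **Uniqueness.** *The point $\delta^*$ is the only minimizer of $\varphi$, and it is independent of $\delta^{(0)}$.*

### 3.5 Rate of convergence

We measure errors in Thompson's metric,
$$
\rho(\delta,\delta')=\|\log\delta-\log\delta'\|_\infty .
$$
If $q=2$, a single update reaches $\delta^*$. Deeper networks satisfy the next statement, which is not needed for Theorem 1.

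**Proposition 2.** *Let $p>0$ and $q\ge3$, and let the network be connected.*

1. **Upper bound.** *There is a constant $C_q=O(q)$, depending only on $q$, such that for all $\delta$ and all $m\ge0$,*
$$
\rho(T^m\delta,\delta^*)\le C_q\cos^{2m}(\pi/q)\,\rho(\delta,\delta^*).
$$
2. **Sharpness.** *Some starting point $\delta\ne\delta^*$ satisfies $\rho(T^m\delta,\delta^*)=\cos^{2m}(\pi/q)\,\rho(\delta,\delta^*)$ for all $m\ge0$.*

In particular, $O(q^2\log(q/\varepsilon))$ cycles reduce the error to a fraction $\varepsilon\in(0,1)$ of its initial value.

## 4 Extension to other objectives and architectures

In each case below, we still assume that every hidden neuron or channel has a nonzero incoming and a nonzero outgoing weight.

### 4.1 Asymmetric scaling

Giving the $k$-th term of $\varphi$ a coefficient $c_k>0$ is the same as replacing $W_k$ by $c_k^{1/p}W_k$. Theorem 1 and Proposition 2 therefore hold for the weighted objective and its updates.

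### 4.2 Convolutional layers

In a chain of convolutions with one coefficient per channel, let $W_k[i,j]$ be the $\ell_p$ norm of the kernel from channel $i$ to channel $j$. The objective and the updates are then those of Section 3, so both results apply.

### 4.3 Skip-connections

Allow rescalable weights from any layer to any later layer. Include all of them in $\varphi$, and let $L_i$ and $R_i$ run over all weights entering and leaving neuron $i$. Then (1) and (2) still hold. In the proof below, the right side of (3) becomes $\frac12(\max_{k<\ell}g_k+\max_{k>\ell}g_k)$, and Steps 2 and 3 go through with the same bounds. Hence Theorem 1 remains true.

We do not claim Proposition 2 in this setting. Nor do we analyze the approximate rule that Stock et al. use between residual blocks.

## 5 Concluding remarks

On a connected feedforward network, an ENorm cycle is a contraction because the square root in (1) averages the errors on the two sides of a layer. Convergence, minimality and uniqueness all follow from this fact and the descent property (2).

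**Discussion.** Convexity remains useful for problems that we do not treat, such as recurrent networks and prescribed nonzero imbalances. Our results also leave open how balancing interacts with stochastic gradient descent.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We use one outside result.

**Theorem 3** (Banach, 1922). *Let $(X,\rho)$ be a nonempty complete metric space. Suppose that $T:X\to X$ satisfies $\rho(Tx,Ty)\le\lambda\rho(x,y)$ for some $\lambda<1$ and all $x,y$. Then $T$ has a unique fixed point $x^*$, and $T^mx\to x^*$ for every $x\in X$.*

We take $X=(0,\infty)^n$ and $\rho(\delta,\delta')=\|\log\delta-\log\delta'\|_\infty$. The logarithm identifies this space with $(\mathbf R^n,\|\cdot\|_\infty)$, so it is complete and has the usual topology.

**Step 1: an update averages the gaps.** Given $\delta,\delta'\in X$, define their *gap* at layer $k$ by
$$
g_k=\|\log d_k-\log d_k'\|_\infty .
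$$
Then $g_0=g_q=0$ and $\rho(\delta,\delta')=\max_kg_k$.

If each entry of a vector is multiplied by a factor in $[e^{-g},e^{g}]$, then so is its $\|\cdot\|_p$. This is true for every $p>0$. With primes denoting quantities computed from $\delta'$, we get
$$
|\log L_i-\log L_i'|\le g_{\ell-1},\qquad |\log R_i-\log R_i'|\le g_{\ell+1}.
$$
By (1), the new value of $\log d_\ell[i]$ is $\frac12(\log R_i-\log L_i)$. Applying $U_\ell$ to both points therefore gives
$$
g_\ell^{\rm new}\le\tfrac12\,(g_{\ell-1}+g_{\ell+1})\tag{3}
$$
and leaves the other gaps unchanged. In particular, no update increases $\rho$.

**Step 2: a cycle is a contraction.** Put $E=\rho(\delta,\delta')$ and run one cycle from both points. We claim that the gap at layer $\ell$, once updated, is at most $(1-2^{-\ell})E$. The bound holds at layer $0$, whose gap is always zero. When layer $\ell$ is reached, layer $\ell+1$ is still untouched. By (3) and induction,
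$$
g_\ell^{\rm new}\le\tfrac12\Big[\big(1-2^{-(\ell-1)}\big)E+E\Big]=(1-2^{-\ell})E .
$$
Hence $\rho(T\delta,T\delta')\le(1-2^{-(q-1)})\,\rho(\delta,\delta')$.

**Step 3: every point descends to the fixed point.** Theorem 3 gives a fixed point $\delta^*$ of $T$ such that $T^m\delta\to\delta^*$ for every $\delta$. A cycle writes each layer only once and so cannot undo a change. Thus every $U_\ell$ fixes $\delta^*$.

By Step 1, the distance $\rho(\delta^{(r)},\delta^*)$ is then non-increasing in $r$. It tends to zero along the multiples of $q-1$, so $\delta^{(r)}\to\delta^*$ from every starting point. The rescaled weights are continuous in $\delta$ and converge too. This proves part 1.

Now take any $\delta\ne\delta^*$ and start ENorm there. The run converges to $\delta^*$, so some update moves it. By (2), $\varphi$ never increases along the run and decreases strictly at that update. By continuity, $\varphi(\delta^*)<\varphi(\delta)$. This proves parts 2 and 3. ∎

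### A.2 Proof of Proposition 2

Put $\gamma=\cos(\pi/q)>0$ and $s_k=\gamma^k\sin(k\pi/q)$. Then $s_0=s_q=0$, and $s_k>0$ on the hidden layers. The identity $\sin(x-y)+\sin(x+y)=2\sin x\cos y$ gives
$$
\tfrac12\,(\gamma^2s_{\ell-1}+s_{\ell+1})=\gamma^2s_\ell\qquad(1\le\ell\le q-1).\tag{4}
$$

**Upper bound.** Suppose that the gaps between $\delta$ and $\delta^*$ satisfy $g_k\le As_k$ for all $k$. By (3), (4) and induction on $\ell$, one cycle gives
$$
g_\ell^{\rm new}\le\tfrac12\,(\gamma^2As_{\ell-1}+As_{\ell+1})=\gamma^2As_\ell .
$$
After $m$ cycles, the gap at layer $k$ is therefore at most $\gamma^{2m}As_k$.

Take $A=\rho(\delta,\delta^*)/\min_{0<k<q}s_k$. On the hidden layers we have $2\gamma^q/q\le s_k\le1$, because $\sin(k\pi/q)\ge\sin(\pi/q)\ge2/q$. The bound follows with $C_q=q/(2\gamma^q)$. This is $O(q)$, since $\cos^q(\pi/q)\to1$ as $q\to\infty$.

**Sharpness.** Consider a point of the form $d_k=e^{t_k}d_k^*$, where the $t_k$ are real numbers and $t_0=t_q=0$. Relative to their values at $\delta^*$, the quantities $L_i$ and $R_i$ of layer $\ell$ are multiplied by $e^{-t_{\ell-1}}$ and $e^{t_{\ell+1}}$. Since $U_\ell$ fixes $\delta^*$, formula (1) shows that $U_\ell$ preserves this form and replaces $t_\ell$ by exactly $\frac12(t_{\ell-1}+t_{\ell+1})$.

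Start from $t_k=s_k$. By (4), after $m$ cycles we have $t_k=\gamma^{2m}s_k$ for every $k$. Hence $\rho(T^m\delta,\delta^*)=\gamma^{2m}\rho(\delta,\delta^*)$. ∎
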